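\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\KB}{\mathit{KB}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\la}{\leftarrow}

\begin{document}

\title{Deciding Equivalence Forever:\\ Strong Equivalence of Knowledge Bases under Updates by Maximal Consistent Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A knowledge base can be updated by keeping a maximal part of it that is consistent with the new information. If all such parts are retained, its state is a set of theories, called a flock. Two flocks are equivalent forever if they have the same models after every sequence of updates. In 1986, Fagin, Kuper, Ullman, and Vardi characterized this relation for flocks with one member and left the general case open. The same problem arises, as strong equivalence, for abductive updates of extended logic programs when all selection functions are considered. We solve both problems for finite flocks of finite propositional theories, where updates may use new atoms. We give a necessary and sufficient condition which refers only to the atoms of the given flocks, and we show that equivalence is coNEXPTIME-complete in both settings. Furthermore, exponentially many updates always suffice to expose a difference, and exponentially many are sometimes needed. The lower bounds hold even for flocks which evolve from single theories.
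\end{abstract}

\noindent{\bf Keywords:} knowledge base updates, flocks, equivalence forever, strong equivalence, abductive theory updates, answer sets, computational complexity

\section{Introduction}

A basic way of updating a logical knowledge base is to add the new information and to give up as little of the old as consistency allows. This method was proposed for databases by Fagin, Ullman, and Vardi~\cite{fuv}, underlies Ginsberg's account of counterfactuals~\cite{gins}, and was carried over to extended logic programs (ELPs) in the abductive theory updates of Sakama and Inoue~\cite{si}. It usually has several results. Keeping all of them leads to a set of theories, or \emph{flock}~\cite{kuv,fkuv}.

Two flocks with the same models may react differently to updates. Fagin, Kuper, Ullman, and Vardi~\cite{fkuv} therefore called flocks \emph{equivalent forever} if no sequence of updates tells them apart. They proved that flocks $\{S\}$ and $\{T\}$ are equivalent forever iff $S$ and $T$ \emph{cover} each other, i.e., each sentence of either theory is equivalent to a conjunction of sentences of the other. For arbitrary flocks, they obtained only a sufficient condition. This gap matters, since a single update may already turn one theory into many.

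Eiter, Fink, Sabbatini, and Tompits~\cite{efst} study the same notion, under the name \emph{strong equivalence}, in a general framework for evolving nonmonotonic knowledge bases. They call a semantics \emph{local} if, for some fixed $k$, states which cannot be distinguished by $k$ updates cannot be distinguished at all. For update answer sets and dynamic stable models, which are based on causal rejection, $k=1$ suffices and strong equivalence is coNP-complete~\cite{efst,leite}. Their framework also captures abductive updates, but locality and strong equivalence are not determined for them.

\medskip
\noindent{\bf Main problems addressed.} We ask when two arbitrary flocks are equivalent forever, whether this is decidable, and how many updates it takes to refute it. We treat classical theories and ELPs together. Flocks and theories are finite and propositional, and the alphabet is infinite, so that updates may mention new atoms. Thus, infinitely many updates are possible at each step, and the reachable theories grow without bound.

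\medskip
\noindent{\bf Main results.} The following results hold in both settings.
\begin{enumerate}
\item[\bf(1)] Two flocks are strongly equivalent iff they pass the same \emph{probes} (Theorem~\ref{thm:probe}). A probe is a finite test which only removes sentences and uses no new atoms. For classical flocks, this gives a necessary and sufficient condition for equivalence forever in terms of chains of subtheories (Theorem~\ref{thm:descent}).

\item[\bf(2)] Inequivalent flocks with $n$ distinct sentences can be distinguished by $2^{O(n\log n)}$ updates (Theorem~\ref{thm:length}). On the other hand, there are inequivalent update histories of size polynomial in $n$ which cannot be distinguished by $2^n-2$ updates (Theorem~\ref{thm:nonlocal}). Hence, neither semantics is local.

\item[\bf(3)] Strong equivalence is coNEXPTIME-complete, whether the flocks are listed explicitly or are given by an initial theory and a sequence of updates (Theorem~\ref{thm:complexity}). Consequently, no condition that can be checked in polynomial space, as covering can, characterizes equivalence forever, unless PSPACE $=$ NEXPTIME.
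\end{enumerate}

We are not aware of an earlier characterization or decidability result for arbitrary flocks in either setting.

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:equiv} contains the characterizations and the upper bound on the number of updates. Section~\ref{sec:compl} proves the lower bounds and determines the complexity, and Section~\ref{sec:concl} discusses related work.

\section{Preliminaries}\label{sec:prel}

\subsection{Theories}

We consider two settings over a countably infinite set of propositional atoms.
\begin{itemize}
\item In the \emph{classical setting}, a \emph{sentence} is a propositional formula, an \emph{interpretation} is a set of atoms, and $\Mod(P)$ is the set of models of $P$.
\item In the \emph{answer set setting}, a sentence is a rule
\[
L_0\la L_1,\ldots,L_m,\naf L_{m+1},\ldots,\naf L_n,
\]
where the $L_i$ are literals, i.e., atoms or strongly negated atoms. If $L_0$ is absent, the rule is a \emph{constraint}. An interpretation is a consistent set of literals, and $\Mod(P)$ is the set of consistent answer sets of $P$~\cite{gl}. Thus, $Y\in\Mod(P)$ iff $Y$ satisfies $P$ and is the least set closed under the reduct $P^Y$, from which we omit constraints.
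\end{itemize}
A set $P$ of sentences is \emph{consistent} if $\Mod(P)\neq\emptyset$. A \emph{theory} is a finite consistent set of sentences. We write $P|Y$ for the set of sentences in $P$ which $Y$ satisfies. Both settings have the following property.
\begin{description}
\item[(P)] If $Y\in\Mod(P)$, then $Y$ satisfies $P$, and $Y\in\Mod(P\cup Q)$ for every $Q$ which $Y$ satisfies.
\end{description}

\subsection{Updates and flocks}

\begin{definition}
An \emph{event} is a theory, and a \emph{flock} is a finite nonempty set of theories. The update $\F\diamond E$ of a flock $\F$ by an event $E$ consists of all sets $Q\cup E$ where, for some $P\in\F$, $Q$ is a maximal subset of $P$ such that $Q\cup E$ is consistent. We let $\Mod(\F)=\bigcup_{P\in\F}\Mod(P)$.
\end{definition}

A \emph{knowledge state} $s=\langle\KB;E_1,\ldots,E_n\rangle$ consists of a theory $\KB$ and a sequence of events. It stands for the flock $\{\KB\}\diamond E_1\diamond\cdots\diamond E_n$. In the answer set setting, this flock contains the results of the abductive updates under all selection functions~\cite[Section~4]{efst}.

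The \emph{belief set} of $\F$ consists of the sentences true throughout $\Mod(\F)$. Two flocks have the same belief set iff they have the same $\Mod$, because an interpretation of their finitely many atoms can be excluded by one sentence. The notions of~\cite{efst} therefore read as follows.

\begin{definition}
Flocks $\F$ and $\G$ are \emph{$k$-equivalent} if
\[
\Mod(\F\diamond E_1\diamond\cdots\diamond E_l)=\Mod(\G\diamond E_1\diamond\cdots\diamond E_l)
\]
for all $0\le l\le k$ and all events $E_1,\ldots,E_l$. They are \emph{strongly equivalent} if they are $k$-equivalent for all $k$. Knowledge states are compared through their flocks. The semantics is \emph{local} if, for some $k$, all $k$-equivalent knowledge states are strongly equivalent.
\end{definition}

In the classical setting, the \emph{insertion} of a satisfiable sentence $\sigma$ is the update by $\{\sigma\}$. The \emph{deletion} of a non-valid sentence $\sigma$ replaces each theory by its maximal subsets which do not entail $\sigma$. Two flocks are \emph{equivalent forever}~\cite{fkuv} if they have the same models after every sequence of insertions and deletions.

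\begin{example}
The flocks $\{\emptyset\}$ and $\{\emptyset,\{a\}\}$ cannot be distinguished by insertions and deletions which mention only $a$. However, after inserting $b$ and then $a\leftrightarrow\neg b$, the atom $b$ is believed in the first flock, while the second contains the theory $\{a,\ a\leftrightarrow\neg b\}$. So the availability of new atoms matters.
\end{example}

We call $Y$ a \emph{candidate} for $P$ and $E$ if $Y\in\Mod(P|Y\cup E)$.

\begin{lemma}\label{lem:cand}
The maximal subsets of $P$ consistent with $E$ are the maximal sets of the form $P|Y$, where $Y$ is a candidate for $P$ and $E$.
\end{lemma}
\begin{proof}
Every such $P|Y$ is consistent with $E$. If $Q\subseteq P$ and $Y\in\Mod(Q\cup E)$, then, by (P), $Q\subseteq P|Y$ and $Y$ is a candidate. \qed
\end{proof}

\section{Knowledge-State Equivalence}\label{sec:equiv}

In this section, $\F$ and $\G$ are flocks, $\Sigma$ is the set of sentences occurring in them, and $A$ is any finite set of atoms which includes those of $\Sigma$.

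\subsection{Probes}

We first describe what future events can contribute to an interpretation, as seen from $\Sigma$.

\begin{definition}
A \emph{situation} is a pair $w=(Y,H)$, where $Y$ is an interpretation over $A$. In the classical setting, $H=\emptyset$. In the answer set setting, $H$ is a set of rules $L\la X$ with $L\in Y$ and $X\subseteq Y$. For $S\subseteq\Sigma$, we let $S|w=S|Y$, and we say that $w$ is \emph{enabled in} $S$ if $Y\in\Mod(S|Y\cup H)$.
\end{definition}

There are finitely many situations. Classical situations are always enabled, and we identify them with interpretations. In either setting, each $Y$ has a situation $\hat Y$ which is enabled in every $S$; in the answer set setting, let $H$ consist of the facts in $Y$.

\begin{definition}
A \emph{probe} of length $k\ge0$ consists of pairs $(B_1,D_1),\ldots,(B_k,D_k)$ of sets of situations, and a situation $z$. For $S,S'\subseteq\Sigma$, we write $S\to_i S'$ if
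\begin{enumerate}
\item $S'$ is maximal among the sets $S|w$ such that $w\in B_i$ is enabled in $S$, and
\item $S'\not\subseteq S|u$ for every $u\in D_i$ which is enabled in $S$.
\end{enumerate}
A set $S_0$ \emph{passes} the probe if there is a sequence $S_0\to_1S_1\to_2\cdots\to_kS_k$ such that $z$ is enabled in $S_k$ and $S_k|z=S_k$. A flock passes it if one of its members does. The probe \emph{separates} two flocks if exactly one of them passes it.
\end{definition}

Informally, $B_i$ acts like a deletion, and $D_i$ discards some of its results. We show that this is all that inserted sentences can achieve. The first step eliminates atoms outside $A$ by unfolding, as in the analysis of $1$-equivalence in~\cite{efst}.

\begin{lemma}\label{lem:proj}
Let $R$ be a finite set of sentences, and suppose that $Y\in\Mod(S|Y\cup R)$ for at least one $S\subseteq\Sigma$. Then there is a situation $w=w(Y,R)$ such that, for all $S\subseteq\Sigma$, we have $S|w=S|Y$, and $w$ is enabled in $S$ iff $Y\in\Mod(S|Y\cup R)$.
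\end{lemma}
\begin{proof}
Let $Y_A$ be the restriction of $Y$ to $A$. By (P), $Y$ satisfies $R$. In the classical setting, we may thus take $w=Y_A$.

In the answer set setting, let $\mathit{cl}(X)\subseteq Y$ be the closure of $X\subseteq Y_A$ under $R^Y$. Take $w=(Y_A,H)$, where
\[
H=\{L\la X\mid X\subseteq Y_A,\ L\in\mathit{cl}(X)\cap Y_A\}.
\]
Let $X_S\subseteq Y_A$ be the least set closed under $(S|Y)^Y\cup H$. Then $\mathit{cl}(X_S)\cap Y_A=X_S$, so $\mathit{cl}(X_S)$ is closed under $(S|Y)^Y\cup R^Y$. It is the least such set, since the restriction to $A$ of any such subset of $Y$ is closed under $(S|Y)^Y\cup H$. By the hypothesis, $\mathit{cl}(X_S)=Y$ for some $S$, and hence $\mathit{cl}(Y_A)=Y$. Therefore, for every $S$, $\mathit{cl}(X_S)=Y$ iff $X_S=Y_A$, which is the claim. \qed
\end{proof}

\begin{lemma}\label{lem:toprobe}
If $\F$ and $\G$ are not $k$-equivalent, then a probe of length at most $k$ separates them. In the classical setting, the same holds if they are distinguished by $k$ insertions and deletions.
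\end{lemma}
\begin{proof}
Decreasing $k$ and swapping the flocks if necessary, let $Y^*$ belong to $\Mod(\F\diamond E_1\diamond\cdots\diamond E_k)$ but not to $\Mod(\G\diamond E_1\diamond\cdots\diamond E_k)$.

We record an evolving theory as a pair $(S,I)$, where $S$ contains the surviving original sentences and $I$ the surviving inserted ones. The two parts may overlap. By Lemma~\ref{lem:cand}, the successors of $(S,I)$ under $E$ are the pairs $(S|Y,\ I|Y\cup E)$, where $Y$ is a candidate for $S\cup I$ and $E$ whose pair $(S|Y,I|Y)$ is componentwise maximal.

Fix a sequence $(T_0,I_0),\ldots,(T_k,I_k)$ of successors with $T_0\in\F$, $I_0=\emptyset$, and $Y^*\in\Mod(T_k\cup I_k)$. Let $J_i$ be the part of $I_{i-1}$ which survives step $i$, so that $I_i=J_i\cup E_i$. Using Lemma~\ref{lem:proj}, define $z=w(Y^*,I_k)$ and
\begin{align*}
B_i&=\{w(Y,\ I_{i-1}|Y\cup E_i)\mid I_{i-1}|Y=J_i\},\\
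D_i&=\{w(Y,\ I_{i-1}|Y\cup E_i)\mid I_{i-1}|Y\supsetneq J_i\},
\end{align*}
where $Y$ ranges over the interpretations to which that lemma applies. Then, for all $S,S'\subseteq\Sigma$, we have $S\to_iS'$ iff $(S',J_i)$ is a maximal pair of a candidate for $S\cup I_{i-1}$ and $E_i$. In particular, $T_0$ passes the probe. If some $S_0\in\G$ passed it through $S_1,\ldots,S_k$, then the pairs $(S_i,I_i)$ would form a sequence of successors with $Y^*\in\Mod(S_k\cup I_k)$. This contradicts the choice of $Y^*$.

If step $i$ is the deletion of $\sigma$, the same argument applies with $E_i=\{\neg\sigma\}$ and $I_i=J_i$. \qed
\end{proof}

For the converse, the difficulty is that events cannot discard a theory. We let unwanted theories keep a flag instead, which prevents them from having a certain model at the end.

For an atom $x$, let $\bar x$ be the sentence $\neg x$ in the classical setting and the constraint $\la x$ in the answer set setting, and let $\bar C=\{\bar x\mid x\in C\}$. We will have atoms $q$ which, from some point on, occur only in the sentence $\neg q$, resp.\ only in positive rule bodies. We then call the sentences containing $q$ \emph{inert}. Inert sentences survive every update and do not influence which other sentences survive. Their only effect on $\Mod$ is that $q$ is false.

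\begin{lemma}\label{lem:toevents}
If a probe of length $k$ separates $\F$ and $\G$, then they are not $(k+2)$-equivalent. In the classical setting, they are also distinguished by a sequence of insertions.
\end{lemma}
\begin{proof}
Let $N=\{f_1,g_1,\ldots,f_k,g_k\}$ be a set of new atoms. An \emph{option} is a pair $(w,C)$ of a situation $w$ and a set $C\subseteq N$. For a set $O$ of $r$ options and a new atom $q$, we define a set $M_q(O)$ of sentences.

In the classical setting, its only sentence states that $q$ is true and that the true atoms of $A\cup N$ are exactly $Y\cup C$, for some $(Y,C)\in O$. In the answer set setting, we use new atoms $p_1,\ldots,p_r$. Then $M_q(O)$ contains the fact $q$ and, for the $j$-th option $((Y,H),C)$, the rules
\[
\begin{array}{l@{\qquad}l}
\multicolumn{2}{l}{p_j\la q,\naf p_1,\ldots,\naf p_{j-1},\naf p_{j+1},\ldots,\naf p_r,}\\
L\la q,p_j,X & \mbox{for $(L\la X)\in H$},\\
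x\la q,p_j & \mbox{for $x\in C$},\\
\la q,p_j,\naf L & \mbox{for $L\in Y$},\\
\la q,p_j,L & \mbox{for each literal $L\notin Y$ over $A$}.
\end{array}
\]
Let $Q\subseteq\Sigma$ and $\Phi\subseteq\bar N$. In both settings, $Q\cup\Phi\cup M_q(O)$ is consistent iff some option $((Y,H),C)$ satisfies $Y\in\Mod(Q\cup H)$ and $\Phi\cap\bar C=\emptyset$. In the answer set setting, such an option yields the answer set $Y\cup C\cup\{q,p_j\}$, and there are no others. By (P), an update of $S\cup\Phi$ by $M_q(O)$ therefore retains precisely the maximal sets among
\begin{equation}\label{eq:menu}
S|w\,\cup\,(\Phi\setminus\bar C),\qquad\mbox{where $(w,C)\in O$ and $w$ is enabled in $S$}.
\end{equation}

Now let, for $1\le i\le k$,
\begin{align*}
O_i&=\{(w,\{f_i\})\mid w\in B_i\}\cup\{(u,\emptyset)\mid u\in D_i\}\cup\{(\hat\emptyset,\{g_i\})\},\\
O_{k+1}&=\{(\hat Y,\emptyset)\mid Y\mbox{ is an interpretation over }A\}\cup\{(z,\{f_1,\ldots,f_k\})\}.
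\end{align*}
We apply the events $E_0=\bar N$, $E_1=M_{q_1}(O_1)$, and $E_i=M_{q_i}(O_i)\cup\{\bar q_{i-1}\}$ for $2\le i\le k+1$. They are consistent, since each $O_i$ has an option which is always enabled. The event $E_0$ is simply added to every theory. The sentence $\bar q_{i-1}$ removes the previous classical sentence, resp.\ the fact $q_{i-1}$, and whatever else remains of $E_{i-1}$ is inert. So each of the steps $1,\ldots,k+1$ is described by~(\ref{eq:menu}).

Before step $i\le k$, every theory contains $\bar f_i$ and $\bar g_i$. The flag $\bar f_i$ can be lost only in this step, through an option $(w,\{f_i\})$. The set~(\ref{eq:menu}) of such an option is never contained in that of $(\hat\emptyset,\{g_i\})$, which lacks $\bar g_i$. It is strictly contained in that of $(w',\{f_i\})$ iff $S|w\subsetneq S|w'$, and in that of $(u,\emptyset)$ iff $S|w\subseteq S|u$. Hence, a theory can go from $S$ to $S'$ and lose $\bar f_i$ iff $S\to_iS'$.

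In step $k+1$, no sentence of $\Sigma\cup\bar N$ is lost, because some $Y$ satisfies all surviving sentences of $\Sigma$. Let $z=(Y,H)$, and let $Y^*$ be $Y\cup\{f_1,\ldots,f_k,q_{k+1}\}$, extended in the answer set setting by the atom $p_j$ of the last option. A final theory with original part $S_k$ has $Y^*$ in its $\Mod$ iff it has lost all flags $\bar f_i$ and $Y\in\Mod(S_k\cup H)$. Thus, $Y^*$ belongs to $\Mod$ of the updated flock iff the original flock passes the probe.

In the classical setting, the result is the same if the members of each event are inserted one by one, with $\bar q_{i-1}$ first. \qed
\end{proof}

Lemmas~\ref{lem:toprobe} and~\ref{lem:toevents} together give the characterization.

\begin{theorem}\label{thm:probe}
In both settings, two flocks are strongly equivalent iff no probe separates them. In the classical setting, this is the case iff they are equivalent forever.
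\end{theorem}

\subsection{Classical flocks}

In the classical setting, the sets $D_i$ can be replaced by entailment between subtheories.

\begin{definition}
A \emph{descent} of length $k$ of a theory $T$ consists of a chain $T=T_0\supseteq\cdots\supseteq T_k$, nonempty sets $B_1,\ldots,B_k$ of interpretations over $A$ such that $T_{i-1}|Y=T_i$ for all $Y\in B_i$, and a model $z$ of $T_k$ over $A$.

A theory $S$ \emph{follows} the descent if there is a chain $S=S_0\supseteq\cdots\supseteq S_k$ such that $z$ satisfies $S_k$ and, for $1\le i\le k$,
\begin{enumerate}
\item $S_i$ is a maximal subset of $S_{i-1}$ which has a model in $B_i$, and
\item $S_i$ entails $T_i$.
\end{enumerate}
\end{definition}

Every theory follows its own descents.

\begin{lemma}\label{lem:descent}
Let $T\subseteq\Sigma$ be a theory.
\begin{enumerate}
\item For every descent of $T$, there is a probe of the same length which is passed by exactly those theories $S\subseteq\Sigma$ that follow the descent.
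\item For every probe which $T$ passes, there is a descent of $T$ of the same length such that every theory $S\subseteq\Sigma$ following the descent passes the probe.
\end{enumerate}
\end{lemma}
\begin{proof}
For Part~1, let $D_i$ consist of the interpretations which do not satisfy $T_i$.

For Part~2, let $T$ pass through $T_0,\ldots,T_k$, and let $B_i'=\{Y\in B_i\mid T_{i-1}|Y=T_i\}$. Together with $z$, this is a descent. Suppose that $S$ follows it through $S_0,\ldots,S_k$, and consider any $Y\in B_i\cup D_i$ with $S_i\subseteq S_{i-1}|Y$. Then $Y$ satisfies $S_i$, and hence $T_i$. Since $T_{i-1}\to_iT_i$, we obtain $Y\notin D_i$ and $Y\in B_i'$. The maximality of $S_i$ now gives $S_{i-1}|Y=S_i$. Thus $S_{i-1}\to_iS_i$ for all $i$, and $S$ passes the probe. \qed
\end{proof}

With Theorem~\ref{thm:probe}, we obtain the condition which was missing in~\cite{fkuv}.

\begin{theorem}\label{thm:descent}
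Two classical flocks are equivalent forever iff every descent of a member of either flock is followed by some member of the other.
\end{theorem}

The member which follows may depend on the whole descent. This is why a pairwise comparison of theories is not enough.

\begin{example}
Let $\G=\{\{a,\ a\wedge b\},\{a,\ a\wedge\neg b\}\}$, and consider a descent of $\{a\}$. If $z$ satisfies $a$, then the member of $\G$ which $z$ satisfies follows it. Otherwise, some $B_i$ falsifies $a$ throughout, and both members follow it. Hence, $\G$ and $\G\cup\{\{a\}\}$ are equivalent forever, although $\{a\}$ covers no member of $\G$.
\end{example}

\subsection{Bounding the number of events}

We use Lubell's inequality~\cite{lub}: an antichain $\mathcal{S}$ of subsets of a set with $h$ elements satisfies $\sum_{S'\in\mathcal{S}}|S'|!\,(h-|S'|)!\le h!$.

\begin{theorem}\label{thm:length}
Let $n=|\Sigma|$ and $k=2^{n+1}(n+1)!$. In both settings, if $\F$ and $\G$ are not strongly equivalent, then a probe of length at most $k$ separates them, and they are not $(k+2)$-equivalent.
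\end{theorem}
\begin{proof}
Take a shortest separating probe. Let $\F_i$ and $\G_i$ be the families of sets reachable from $\F$ and $\G$ by its first $i$ steps. Every step changes at least one of the two families, since otherwise it could be omitted.

Give a set $S$ the weight $(|S|+1)!$. If $S\to_iS$, then $S$ has no other successor. Otherwise, its successors form a possibly empty antichain of proper subsets. For $h=|S|$, their total weight is then at most $h\cdot h!<(h+1)!$, by Lubell's inequality. Hence, the weight of $\F_i$ plus the weight of $\G_i$ strictly decreases in every step. Initially, it is at most $k$. The last claim follows from Lemma~\ref{lem:toevents}. \qed
\end{proof}

\paragraph{Remark.} The classical proofs above also apply to first-order sentences, if the vocabulary has infinitely many nullary predicates. One replaces the interpretations over $A$ by the satisfiable truth assignments to the members of $\Sigma$; each of them is described by a sentence, as Lemma~\ref{lem:toevents} requires. Hence, equivalence forever under arbitrary first-order insertions and deletions is decidable for finite flocks of finite theories from any class of sentences whose Boolean combinations have a decidable satisfiability problem.

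\section{Complexity}\label{sec:compl}

To distinguish $\G\cup\{T\}$ from $\G$, one descent of $T$ must defeat all members of $\G$ at once. We isolate this task as a one-player game, reduce the game to inequivalence, and derive both lower bounds from it.

\subsection{Erasure games}

\begin{definition}
An \emph{erasure game} over a finite set $U$ of atoms consists of
\begin{itemize}
\item a set $V\subseteq2^U$ of \emph{patterns} with $\emptyset,U\in V$;
\item a \emph{target} $K_0\subseteq U$ and an atom $h\in U$; and
\item \emph{guards} $K_1,\ldots,K_m\subseteq U$ with \emph{marked} subsets $Z_j\subseteq K_j$.
\end{itemize}
A \emph{move} is a nonempty set $B\subseteq V$. Its \emph{outcomes} on $X\subseteq U$ are the maximal sets among $X\cap v$, $v\in B$. A \emph{play} is a finite nonempty sequence of moves, and its outcomes arise by applying the moves in turn. A set is \emph{broken} if it is contained in a pattern which lacks $h$. A play is \emph{winning} if all its outcomes on $K_0$ are broken and, for $1\le j\le m$, all its outcomes on $K_j$ meet $Z_j$.
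\end{definition}

We often use the following observation.
\begin{description}
\item[(O)] If $X'\subseteq X\cap v$ for some $v\in B$, then some outcome of $B$ on $X$ includes $X'$.
\end{description}
A set of sentences \emph{represents} $V$ if the restrictions of its models to $U$ are exactly the patterns. As an input, $V$ is given by a representing set of clauses.

\begin{lemma}\label{lem:irred}
Given a game, one can compute in polynomial time a set $\Gamma$ of clauses which represents $V$, and a model of $\Gamma$ including $U$, such that no $c\in\Gamma$ is entailed by $\Gamma\setminus\{c\}$.
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be the given clause set. Using new atoms $y_0$ and $y_{c,\ell}$, let $\Gamma$ consist of
\[
y_0\vee\bigvee_{\ell\in c}y_{c,\ell},\qquad \neg y_{c,\ell}\vee\ell,\qquad\neg y_0\vee x,
\]
for all $c\in\Gamma_0$, literals $\ell$ of $c$, and $x\in U$. A model with $y_0$ true restricts to $U$, and a model with $y_0$ false satisfies $\Gamma_0$. Conversely, every model of $\Gamma_0$ extends to one of $\Gamma$ with $y_0$ false. So $\Gamma$ represents $V$. Moreover, $U\cup\{y_0\}$ is a model, and it remains one if any atoms of $\Gamma_0$ are added.

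It remains to violate each clause alone. For the first kind, take a model with $y_0$ false and make all $y_{c,\ell}$, $\ell\in c$, false. For the second kind, take a model with $\ell$ false and make $y_{c,\ell}$ true. Such a model exists by the previous paragraph if the atom of $\ell$ is outside $U$, and by $\emptyset,U\in V$ otherwise. For the third kind, take $(U\setminus\{x\})\cup\{y_0\}$. \qed
\end{proof}

\subsection{From games to knowledge states}

Given a game, take $\Gamma$ from Lemma~\ref{lem:irred} and new atoms $a,b,d$. Let $o$ be the model from that lemma, extended by $a$, $b$, and $d$. Define
\[
T=\Gamma\cup\{a,\ b,\ b\vee\neg h\vee\neg a\},
\]
and let $\G$ consist of the following theories:
\[
\begin{array}{l@{\;=\;}l@{\qquad}l}
S^d & T\cup\{a\vee d\},\\
S^c & (T\setminus\{c\})\cup\{c\vee\neg a\} & \mbox{for $c\in\Gamma$},\\
S^a & (T\setminus\{a\})\cup\{a\vee\neg b\},\\
S^0 & (T\setminus\{b\})\cup\{x\vee\neg a\mid x\in K_0\},\\
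S^j & T\cup Z_j\cup\{x\vee\neg a\mid x\in K_j\setminus Z_j\} & \mbox{for $1\le j\le m$}.
\end{array}
\]
Let $\F=\G\cup\{T\}$. All these clauses are satisfied by $o$. The theories $S^0,\ldots,S^m$ simulate the game. The others force a descent to give up $a$, to keep $\Gamma$ until then, and to give up $b$ no later than $a$.

\begin{lemma}\label{lem:wrap}
If the game has a winning play of length $k$, then $T$ has a descent of length $k+2$ which no member of $\G$ follows. If $T$ has a descent of length $k$ which no member of $\G$ follows, then the game has a winning play of length at most $k$.
\end{lemma}
\begin{proof}
On models of $T$, the clause $x\vee\neg a$ is equivalent to $x$. Hence, as long as the sets $B_i$ consist of models of $T$, the chains of maximal subsets starting at $S^j$, $0\le j\le m$, correspond exactly to the outcomes on $K_j$ of the moves obtained by restricting the $B_i$ to $U$.

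\medskip\noindent
\emph{From plays to descents.} Extend every pattern in the play to a model of $\Gamma$ in which $a,b,d$ are true. This gives $B_1,\ldots,B_k$, with $T_1=\cdots=T_k=T$. Add $B_{k+1}=\{o\setminus\{b\}\}$ and $B_{k+2}=\{o\setminus\{a,b\}\}$, so that $T_{k+1}=\Gamma\cup\{a\}$ and $T_{k+2}=\Gamma$. Let $z$ be a model of $\Gamma$ in which $a,b,d$ and all atoms of $U$ are false. No member of $\G$ follows this descent:
\begin{itemize}
\item $S^d$ keeps $a\vee d$, and $S^j$, $j\ge1$, keeps an atom of $Z_j$. These are false in $z$.
\item $S^c$ ends in $(\Gamma\setminus\{c\})\cup\{c\vee\neg a\}$, which does not entail $c$.
\item $S^a$ becomes $\Gamma\cup\{a\vee\neg b\}$ in step $k+1$, which does not entail $a$.
\item After $k$ steps, $S^0$ corresponds to a subset of a pattern $v$ with $h\notin v$. Extending $v$ to a model of $\Gamma$ with $a$ true and $b$ false shows that $b$ is not entailed.
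\end{itemize}

\noindent
\emph{From descents to plays.} Consider a descent which no member of $\G$ follows. Note that a sentence of $T$ which belongs to some $S\in\G$ survives the first $i$ steps in $S$ iff it belongs to $T_i$.

If $z$ satisfied $a$, then $S^d$ would follow, since $T_i\subseteq S_i\subseteq T_i\cup\{a\vee d\}$ along any of its chains. So $z$ falsifies $a$, and thus satisfies every clause containing $\neg a$. Let $p$ be least such that $a\notin T_p$.

Suppose that some $c\in\Gamma$ is lost in a step $l\le p$. For $i<l$, the chain of $S^c$ has $S_i=(T_i\setminus\{c\})\cup\{c\vee\neg a\}$, which contains $a$ and so entails $T_i$. For $i\ge l$, we have $T_i\subseteq S_i\subseteq T_i\cup\{c\vee\neg a\}$. Then $S^c$ follows, which is impossible. Hence $\Gamma\subseteq T_p$.

Suppose next that $b\in T_p$. Then $S^a$, which entails $T$, is unchanged before step $p$. In step $p$, it loses $a\vee\neg b$ and becomes $T_p$. So $S^a$ follows, which is again impossible. Hence $b$ is lost in some step $l\le p$.

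Consequently, $B_1,\ldots,B_{l-1}$ consist of models of $T$. Their restrictions to $U$, preceded by the idle move $\{U\}$, form a play of length $l\le k$. We claim that it is winning.

If an outcome on a guard $K_j$ missed $Z_j$, take the corresponding chain of $S^j$ and continue it arbitrarily. Each $S_i$ includes $T_i$, and all sentences of $S_k\setminus T_k$ contain $\neg a$. So $S^j$ would follow.

If an outcome on $K_0$ were not broken, then none of the sets leading to it would be broken. A set which is not broken entails $h$ together with $\Gamma$. For $i<l$, the corresponding subset $S_i$ of $S^0$ thus entails $h$, hence $b$, and hence $T_i$. For $i\ge l$, any continuation includes $T_i$, and its other sentences contain $\neg a$. So $S^0$ would follow. \qed
\end{proof}

To pass to the answer set setting, we read a clause $\neg x_1\vee\cdots\vee\neg x_i\vee y_1\vee\cdots\vee y_j$ as the constraint $\la x_1,\ldots,x_i,\naf y_1,\ldots,\naf y_j$.

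\begin{lemma}\label{lem:constr}
Consider two classical flocks of clauses which are all satisfied by $\emptyset$. Read as sets of constraints, their members are theories of the answer set setting. A probe of length $k$ separates the flocks in one setting iff a probe of length $k$ separates them in the other.
\end{lemma}
\begin{proof}
Every set of these constraints has the answer set $\emptyset$. Constraints which $Y$ satisfies have no influence on whether $Y$ is an answer set. So each situation is enabled in all subsets of $\Sigma$ or in none. Given a separating probe, discard the situations of the second kind, and replace each other situation $(Y,H)$ by the set of atoms in $Y$. This yields a classical probe with the same behavior. Conversely, replace each $Y$ by $\hat Y$. \qed
\end{proof}

The lemma applies to $\F$ and $\G$ once the polarity of the atoms in $o$ is reversed, which changes nothing classically. We next show that the construction can be carried out by updating a single theory.

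\begin{lemma}\label{lem:states}
In both settings, one can compute from a game, in polynomial time, knowledge states $s$ and $s'$ such that:
\begin{enumerate}
\item if there is a winning play of length $k$, then $s$ and $s'$ are not $(k+4)$-equivalent;
\item if $s$ and $s'$ are not $k$-equivalent, then there is a winning play of length at most $k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
List the clauses of the construction as $\rho_1,\ldots,\rho_n$, in the order
\begin{gather*}
a\vee d,\quad a\vee\neg b,\quad(c\vee\neg a)_{c\in\Gamma},\quad(x\vee\neg a)_{x\in U},\quad(x)_{x\in U},\\
(c)_{c\in\Gamma},\quad a,\quad b,\quad b\vee\neg h\vee\neg a.
\end{gather*}
We claim that, for all $S\in\F$,
\begin{equation}\label{eq:order}
\mbox{if $\rho_i\notin S$, then $S\cap\{\rho_1,\ldots,\rho_{i-1}\}$ does not entail $\rho_i$.}
\end{equation}
This is clear for the first two clauses, and the last one belongs to every $S$. For the others, we give countermodels.
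\begin{itemize}
\item For $c\vee\neg a$, make $a$ true and violate only $c$ in $\Gamma$.
\item For $x\vee\neg a$, make $a$ true. If $S=S^c$, take a model of $\Gamma$ disjoint from $U$; otherwise, make $x$ the only false atom of $U$.
\item For $x$, make $a,b$ false, $d$ true, and $x$ the only false atom of $U$.
\item A clause $c\in\Gamma$ is missing only from $S^c$. Make $a$ false and violate only $c$ in $\Gamma$.
\item The atoms $a$ and $b$ are missing only from $S^a$ and $S^0$, respectively. Take $o\setminus\{a,b\}$ and $o\setminus\{b\}$.
\end{itemize}

\noindent
\emph{Generating the flocks.} Let $\mathcal{H}$ be $\F$ or $\G$. We first work classically and allow deletions. Start with the theory consisting of new atoms $f$ and $p_i^+,p_i^-$ for $1\le i\le n$. We call the latter \emph{markers}.

In a first phase, for $i=1,\ldots,n$, insert $\rho_i$ and then delete $p_i^-\wedge(p_i^+\vee\rho_i)$. The insertion removes nothing, since $o$ satisfies all $\rho_i$. The deletion either removes $p_i^-$ alone, or it removes $p_i^+$ and keeps a maximal set of the listed clauses which does not entail $\rho_i$. For $S\in\F$, let
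\[
\mu(S)=\{p_i^+\mid\rho_i\in S\}\cup\{p_i^-\mid\rho_i\notin S\}.
\]
By~(\ref{eq:order}) and induction on $i$, there is exactly one resulting theory with the markers $\mu(S)$, namely $S\cup\mu(S)\cup\{f\}$. Let $\J$ consist of all theories resulting from this phase, with their markers removed. Every member of $\J$ contains $f$.

In a second phase, delete $f\wedge\bigwedge\mu(S)$ for each $S\in\mathcal{H}$. This affects only $S\cup\mu(S)\cup\{f\}$, which is replaced by the theories obtained by omitting either $f$ or one marker. Finally, delete all markers one by one. The resulting flock is $\mathcal{H}\cup\J$.

\medskip\noindent
\emph{Replacing deletions by events.} Classically, the deletion of $\sigma$ is simulated by the events $\{q\wedge\neg\sigma\}$ and $\{\bar q\}$, where $q$ is new.

In the answer set setting, let $A$ contain all atoms used so far. Reverse the polarity of $f$, the markers, and the atoms in $o$, and read all clauses as constraints. For each deleted $\sigma$, the formula $\neg\sigma$ is a disjunction of at most $n+1$ short terms $t$, which we read as rule bodies with $\naf$ for negation. With new atoms $q$, $y$, and $x'$, we use the event
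\[
q\la,\quad x\la q,\naf x',\quad x'\la q,\naf x,\quad y\la q,t,\quad\la q,\naf y,
\]
where $x$ ranges over $A$ and $t$ over the terms. A set of constraints over $A$ is consistent with it iff the corresponding clauses do not entail $\sigma$. The subsequent event $\{\bar q\}$ removes just the fact $q$, since $\emptyset$ satisfies all our constraints.

In both settings, the simulations leave only inert sentences behind. Let $J$ be the set of all of them, for both choices of $\mathcal{H}$, and append $J$ as a last event. We obtain knowledge states $s$ and $s'$ of polynomial size whose flocks are $(\F\cup\J)\diamond J$ and $(\G\cup\J)\diamond J$. Here, the update simply adds $J$ to every theory.

\medskip\noindent
\emph{Part 1.} Take the descent of length $k+2$ from Lemma~\ref{lem:wrap}, and make $f$ true throughout all $B_i$ and false in $z$. Then no member of $\J$ follows it either. By Lemmas~\ref{lem:descent}, \ref{lem:constr}, and~\ref{lem:toevents}, the flocks $\F\cup\J$ and $\G\cup\J$ are distinguished by $k+4$ events. If the new atoms of these events are chosen outside $J$, then $J$ remains inert, and the events distinguish $s$ and $s'$.

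\medskip\noindent
\emph{Part 2.} If $s$ and $s'$ are not $k$-equivalent, then $\F\cup\J$ and $\G\cup\J$ are not $(k+1)$-equivalent. By Lemmas~\ref{lem:toprobe} and~\ref{lem:constr}, a classical probe of length at most $k+1$ separates them. It must be passed by $T$ and by no member of $\G$. Lemmas~\ref{lem:descent} and~\ref{lem:wrap} yield the play. \qed
\end{proof}

\subsection{Failure of locality}

\begin{theorem}\label{thm:nonlocal}
In both settings, for every $n\ge1$ there are two knowledge states of size polynomial in $n$ which are $(2^n-2)$-equivalent but not strongly equivalent. In particular, neither semantics is local.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:states}, it suffices to give a game of polynomial size whose shortest winning play has length $2^n$. Let
\[
K_0=\{x_{i,0},x_{i,1}\mid1\le i\le n\},\qquad U=K_0\cup\{h,\zeta_1,\ldots,\zeta_n\},
\]
and $K_i=Z_i=\{\zeta_i\}$ for $1\le i\le n$. Besides $\emptyset$ and $U$, the patterns are
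\[
v_{i,\beta}=(K_0\setminus\{x_{i,\beta}\})\cup\{h,\zeta_i\}\quad\mbox{and}\quad K_0\setminus\{x_{i,0},x_{i,1}\},
\]
for $1\le i\le n$ and $\beta\in\{0,1\}$. For $y\in\{0,1\}^n$, let $X_y=\{x_{i,y_i}\mid1\le i\le n\}$. A subset of $K_0$ is broken iff it misses both $x_{i,0}$ and $x_{i,1}$ for some $i$, that is, iff it includes no $X_y$.

Play the moves $\{v_{i,y_i}\mid1\le i\le n\}$ for all $y$, in any order. Each of them preserves all guards, and after the move for $y$ no outcome includes $X_y$. So this play is winning.

Conversely, consider a winning play and any $y$. By (O), some move has no member which includes $X_y$. This move contains neither $U$ nor any $v_{i,1-y_i}$. Since it preserves every $\zeta_i$, it contains every $v_{i,y_i}$. Hence the move determines $y$, and the play has at least $2^n$ moves. \qed
\end{proof}

Lemma~\ref{lem:wrap} does not need the members of $\Gamma$ to be clauses. If we take a single sentence describing $V$, the game above yields classical flocks with $O(n)$ distinct sentences. So the bound of Theorem~\ref{thm:length} is optimal in that setting, up to a logarithmic factor in the exponent.

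\subsection{Complexity of strong equivalence}

Deciding whether a graph on $\{0,1\}^n$ is $3$-colorable, given a Boolean circuit for its edge relation, is NEXPTIME-complete~\cite{py}.

\begin{lemma}\label{lem:color}
From such a circuit, one can compute in polynomial time a game which has a winning play of length $2$ if the graph is $3$-colorable, and no winning play otherwise.
\end{lemma}
\begin{proof}
Let $n\ge1$. A \emph{tile} is a tuple $t=(u_1,u_2,c_1,c_2)$ of two vertices and two colors such that $c_1\neq c_2$ if $u_1$ and $u_2$ are adjacent. Its position $\pos(t)$ is the string $u_1u_2$, read as a number modulo $4^n$.

We encode bit strings of length $l$ in a \emph{block} of $2l$ atoms $x_{i,0},x_{i,1}$, by $[y]=\{x_{i,y_i}\mid1\le i\le l\}$. Distinct strings have incomparable codes, and two codes are disjoint iff the strings are bitwise complementary.

The set $U$ is the disjoint union of $K_0=\{h\}$ and the twelve guards below. Besides $\emptyset$ and $U$, there are two patterns for each tile $t$: a pattern $v^1_t$ of the \emph{first kind}, which contains $h$, and a pattern $v^2_t$ of the \emph{second kind}, which does not. We define them by their intersections with the guards.
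\begin{itemize}
\item For $\pi\in\{0,1\}$, the \emph{order guard} has two atoms $\zeta$ and $\eta$, of which $\zeta$ is marked. Its intersection with $v^2_t$ is $\{\eta\}$ if $\pos(t)$ has parity $\pi$. Its intersection with every other $v^\lambda_t$ is $\{\zeta\}$.

\item For $\lambda\in\{1,2\}$ and $\pi\in\{0,1\}$, the \emph{successor guard} consists of a block for positions and one marked atom $\zeta$. Its intersection with $v^\lambda_t$ is $[\pos(t)+1]$ if $\pos(t)$ has parity $\pi$, and $[\pos(t)]\cup\{\zeta\}$ otherwise. The patterns $v^{3-\lambda}_t$ include the whole guard.

\item For $j\in\{1,2\}$ and each color $e$, the \emph{agreement guard} consists of two blocks $Z$ and $Z'$ for strings of length $n+1$, of which $Z$ is marked. Let $\kappa^1(t)$ be $u_j$, followed by a bit stating whether $c_j=e$. Let $\kappa^2(t)$ be the complement of $u_1$, followed by a bit stating whether $c_1=e$. The intersection of the guard with $v^1_t$ is $[\kappa^1(t)]\cup Z'$, and its intersection with $v^2_t$ is $[\kappa^2(t)]\cup[\kappa^2(t)]'$. Here $[\cdot]$ refers to $Z$ and $[\cdot]'$ to $Z'$.
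\end{itemize}
A circuit of polynomial size checks that $t$ is a tile and computes $v^\lambda_t$ from $\lambda$ and $t$. With atoms for its inputs and gates, we obtain a clause set representing $V$.

For tiles $t=(u_1,u_2,c_1,c_2)$ and $t'=(u_1',u_2',c_1',c_2')$, the agreement guard for $j$ and $e$ satisfies
\begin{equation}\label{eq:agree}
[\kappa^1(t)]\cap[\kappa^2(t')]=\emptyset\quad\mbox{iff}\quad u_j=u_1'\mbox{ and exactly one of $c_j,c_1'$ is $e$}.
\end{equation}

\noindent
\emph{From colorings to plays.} Given a proper coloring $\chi$, consider the tiles $(u_1,u_2,\chi(u_1),\chi(u_2))$ for all $u_1,u_2$. Play first all their patterns of the first kind, and then all those of the second kind. The second move empties the target, which is then broken. The first move reduces each order guard to $\{\zeta\}$, and the second preserves this, as both parities occur. A successor guard is changed only by the move of its own kind. There, each intersection $[\pos(t)+1]$ is strictly contained in that of the next tile, so all outcomes contain $\zeta$. By~(\ref{eq:agree}), all outcomes on an agreement guard meet $Z$. Thus, the play is winning.

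\medskip\noindent
\emph{From plays to colorings.} Consider a winning play. Moves containing $U$ have no effect and can be omitted. The move $\{\emptyset\}$ cannot occur, and $\emptyset$ can be removed from every other move. So we may assume that only patterns $v^\lambda_t$ are used.

Since the target gets broken, some move has only patterns of the second kind. Let $B'$ be the earliest such move, and let $B$ be the first move of the play. If $B$ contained a pattern of the second kind, then $\{\eta\}$ would be an outcome on one of the order guards. Hence $B$ has only patterns of the first kind, and it precedes $B'$.

The successor guards for $\lambda=1$ are intact when $B$ is played. Those for $\lambda=2$ are intact when $B'$ is played, because every earlier move contains a pattern of the first kind. If $B$ or $B'$ had a tile at position $p$ but none at $p+1$, then $[p+1]$ would be an outcome on the successor guard for its kind and the parity of $p$. This outcome lacks $\zeta$. Therefore, both moves have a tile at every position.

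Now let $v^1_t\in B$ and $v^2_{t'}\in B'$, and consider an agreement guard. Since distinct codes are incomparable, $[\kappa^1(t)]\cup Z'$ is an outcome of $B$. By (O), we can keep all of $Z'$ during the moves before $B'$, and then choose an outcome of $B'$ which includes $[\kappa^2(t')]'$. This outcome stems from a tile with the same value of $\kappa^2$ as $t'$. Its marked part is thus contained in $[\kappa^1(t)]\cap[\kappa^2(t')]$, so this intersection is nonempty. As this holds for all $j$ and $e$, (\ref{eq:agree}) shows that $u_j=u_1'$ implies $c_j=c_1'$.

For each vertex $u$, choose a tile $t'$ of $B'$ with $u_1'=u$, and let $\chi(u)=c_1'$. For adjacent $u_1$ and $u_2$, the move $B$ has a tile $(u_1,u_2,c_1,c_2)$, and $\chi(u_1)=c_1\neq c_2=\chi(u_2)$. So $\chi$ is a proper coloring. \qed
\end{proof}

\begin{theorem}\label{thm:complexity}
In both settings, deciding whether two given flocks, or two given knowledge states, are strongly equivalent is \mbox{\rm coNEXPTIME}-complete. In particular, equivalence forever of classical propositional flocks is \mbox{\rm coNEXPTIME}-complete.
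\end{theorem}
\begin{proof}
\emph{Membership.} The flock of a knowledge state can be computed in exponential time, and all its sentences occur in the input. So $|\Sigma|$ and $|A|$ are polynomially bounded for both kinds of input. By Theorem~\ref{thm:length}, inequivalent flocks are separated by a probe of at most exponential length.

Each situation has at most exponential size, but the sets $B_i$ and $D_i$ may be doubly exponential in the answer set setting. For each interpretation $Y$ over $A$ and each $S\subseteq\Sigma$, keep one situation $(Y,H)\in B_i$ which is enabled in $S$, if there is one. Do the same for $D_i$. This leaves $\to_i$ unchanged, and at most $3^{|A|}2^{|\Sigma|}$ situations remain in each set. We can thus guess a probe of exponential size and check in exponential time, by computing the reachable subsets of $\Sigma$, that it separates the flocks. By Theorem~\ref{thm:probe}, inequivalence is in NEXPTIME.

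\medskip\noindent
\emph{Hardness.} Take the game of Lemma~\ref{lem:color}. By Lemma~\ref{lem:states}, the states $s$ and $s'$ are strongly equivalent iff the graph is not $3$-colorable. The same holds for the explicit flocks $\F$ and $\G$, by Lemma~\ref{lem:wrap} and Theorem~\ref{thm:descent}. Lemma~\ref{lem:constr} and Theorem~\ref{thm:probe} transfer this to the answer set setting. \qed
\end{proof}

Since the winning plays of Lemma~\ref{lem:color} have length $2$, the proof shows that already $6$-equivalence is coNEXPTIME-hard. Table~\ref{tab} compares our results with those for causal rejection.

\begin{table}[t]
\caption{Strong equivalence of propositional knowledge states over an infinite alphabet.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
~update semantics & ~events needed~ & complexity\\
\hline\hline
~causal rejection~\cite{efst,leite} & one & coNP-complete\\
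~abductive updates, all selections~ & exponential & ~coNEXPTIME-complete~\\
~classical flocks & exponential & coNEXPTIME-complete\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Related Work and Conclusion}\label{sec:concl}

The closest work is that of Kuper, Ullman, and Vardi~\cite{kuv} and Fagin \emph{et al.}~\cite{fkuv}, to whom flocks, equivalence forever, and covering are due. The sufficient condition of~\cite{fkuv} requires that every member of either flock and some member of the other cover each other, and it is observed there that this is not necessary. Theorem~\ref{thm:descent} gives an exact condition for finite flocks when new atoms are available, and Theorem~\ref{thm:complexity} explains why it has to be more involved than covering. Bochman~\cite{boch} uses flocks with a different semantics, under which a flock is determined by its maximal members.

The notions of $k$-equivalence and locality, and the view of abductive updates as an evolving system, come from Eiter \emph{et al.}~\cite{efst}. Their decision procedure for strong equivalence rests on locality. Our results show that a natural semantics in their framework is not local, and that strong equivalence is nevertheless decidable for it. Strong equivalence in the sense of Lifschitz, Pearce, and Valverde~\cite{lpv} concerns the addition of rules, and the update equivalence of Inoue and Sakama~\cite{is} also allows their explicit removal. Neither involves a choice among maximal consistent subsets.

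Eiter and Gottlob~\cite{eg92,eg96} determined the complexity of inference from formula-based revisions, both single and iterated, where the revisions are part of the input. Liberatore~\cite{lib} showed that equivalence of two histories of lexicographic revisions is coNP-complete. The relations $\to_i$ form a partially ordered nondeterministic automaton whose self-loops are deterministic. Universality and equivalence of such automata were studied by Kr\"otzsch, Masopust, and Thomazo~\cite{kmt}, who also exhibit exponentially long shortest witnesses. Our automata are given implicitly, and their transitions are constrained by the update operation.

\subsection{Further work}

We have allowed events which insert several sentences at once, but not the simultaneous deletion of several sentences, which is also considered in~\cite{fkuv}. We do not know whether it distinguishes more flocks. If the alphabet is fixed in advance, passing the same probes is still sufficient for equivalence, but it is no longer necessary, and an exact condition remains to be found. Finally, it would be interesting to know whether the branching-time logic of~\cite{efst} is decidable for flocks under arbitrary events.

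\end{document}
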